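# A Cell-Probe Lower Bound for Sum Queries with Discontinuous Locally Dominating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum query on a set $P$ of $n$ points in $\mathbb R^d$ asks for a $(1+\epsilon)$-approximation of $\sum_{p\in P}F(\|p-q\|)$. Huang and Xu answer it with a sample of $\Theta(\epsilon^{-2}\sqrt n\log n)$ points, for every positive decreasing $F$ that drops by at most a constant factor when the distance doubles. We prove an unconditional lower bound for every non-increasing $F$ that decays polynomially and has a jump. For points with $O(w)$-bit coordinates, a data structure with $M$ cells of $w$ bits and failure probability $\delta$ needs
$$\Omega\Big(d\cdot\min\Big\{\epsilon^{-2}\log\tfrac1\delta,\ n,\ d,\ \frac{w}{\log(d\lceil M/n\rceil)}\Big\}\Big)$$
probes, provided that $\epsilon,\delta$ are below, and the last three terms above, constants depending on $F$. We also give a data structure with query time $O((d\epsilon^{-2}+\log n)\log\frac1\delta)$ for every function in the class of Huang and Xu. For functions covered by both results, polynomial space and $\delta=1/n$, the optimal number of probes is therefore $\Theta(d\epsilon^{-2}\log n)$ whenever $\epsilon^{-2}\log n\le\min\{n,d\}$ and $w\ge\epsilon^{-2}\log^2n$. In this range the factor $\sqrt n$ can be removed, and nothing more.

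**Keywords and phrases** Sum Query, Local Domination, Cell-Probe Model, Communication Complexity, High Dimensions

## 1 Introduction

This paper studies how fast a *sum query* can be answered. A multiset $P$ of $n$ points in $\mathbb R^d$ is preprocessed so that, given a point $q$, the value $S=\sum_{p\in P}f(p,q)$ can be estimated within a factor $1\pm\epsilon$. Here $f(p,q)=F(\|p-q\|)$ for a fixed function $F$ that is finite on $(0,\infty)$. A typical example is the light that reaches $q$ from sources at $P$, with $F(x)=1/x^2$. Such a function is *locally dominating*: one nearby point may account for almost all of the sum.

Huang and Xu [14] solved the problem for all functions with the following properties, which we call *admissible*.

1. $F$ is positive, and $F(0)=\infty$ is allowed.
2. $F$ is non-increasing.
3. There is a constant $\Delta$ such that $F(x)\le\Delta F(2x)$ for all $x$.

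Neither smoothness nor continuity is required. For example, the inverse square law with one step,
$$F_{\rm step}(x)=2/x^2\ \text{ for }x\le1,\qquad F_{\rm step}(x)=1/x^2\ \text{ for }x>1,$$
is admissible. Their query algorithm fails with probability at most $1/n$. It performs a range search and spends $\Theta(d\,\epsilon^{-2}\sqrt n\log n)$ time on a random sample.

Later work replaced the factor $\sqrt n$ by logarithmic factors [3]. The product $d\,\epsilon^{-2}\log n$ is the cost of reading an ordinary random sample, and it is not obvious that a data structure must pay it. Preprocessing could store sketches, moments, or anything else. For the Gaussian kernel with additive error, the product can indeed be replaced by $\tilde O(d+\epsilon^{-2})$ [15]. We ask whether such savings are possible for all admissible functions.

We use the *cell-probe model*. The data structure consists of $M$ cells of $w\ge\log(ndM)$ bits. A query adaptively reads at most $T$ cells, and computation is free. Coordinates are multiples of $2^{-w}$ of absolute value $2^{O(w)}$, so a point occupies $O(d)$ cells. Preprocessing and query share random coins. For every fixed $P$ and $q$, the answer must lie in $(1\pm\epsilon)S$ with probability at least $1-\delta$. Lower bounds in this model apply to the word RAM. Throughout, $\log$ is to base 2, and
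$$L=\log(d\lceil M/n\rceil),\qquad m_0=\min\{n,\ d,\ w/L\}.$$

**Our Result:** Let $F$ be non-increasing, with polynomial decay and at least one jump. We prove that
$$T=\Omega\big(d\cdot\min\{\epsilon^{-2}\log(1/\delta),\ m_0\}\big)$$
when $\epsilon,\delta$ are small enough and $m_0$ is large enough (Theorem 4). This covers $F_{\rm step}$, as well as approximate counting of the points in a unit ball. Conversely, every admissible $F$ has a data structure with query time $O((d\epsilon^{-2}+\log n)\log(1/\delta))$ (Theorem 13).

With polynomial space and $\delta=1/n$, the two bounds meet at $\Theta(d\epsilon^{-2}\log n)$ if $\epsilon^{-2}\log n\le\min\{n,d\}$ and $w\ge\epsilon^{-2}\log^2n$. They also meet for words of $\Theta(\log n)$ bits, in a narrower range of parameters (Corollary 14).

The lower bound has two limits. It never exceeds $d^2$, so it does not exclude a query time of the form $\mathrm{poly}(d,\log n)/\epsilon$. It also needs a sharp drop in $F$, although a steep continuous one can suffice (Remark 6). Some such condition is necessary. For $F(x)=1/x^2$, a Johnson–Lindenstrauss projection makes the number of probes independent of $d$.

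**Our Technique:** We place $m\approx\epsilon^{-2}\log(1/\delta)$ points very close to the sphere around $q$ on which $F$ jumps. The points encode the rows of a matrix $A$, and the query encodes a vector $x$ together with a noisy copy of $Ax$. The sum then reveals the noise level to within a factor $1\pm O(\epsilon)$.

The main step shows that $O(rd)$ probes are no more useful than $r$ real linear measurements of the noise vector. Fourier analysis shows that the probability of a given execution is smooth in all but $r$ directions of the noise. This alone is not enough, since a smooth function can still be informative near its zeros. We exclude that possibility by following the execution through a decreasing sequence of scales, one for each new direction.

**Related Work:** Backurs, Charikar, Indyk and Siminelakis [3] handle a class that contains the admissible functions. Their query time is proportional to $\epsilon^{-2}$ and depends logarithmically on $n$ and on the aspect ratio. Charikar, Kapralov and Waingarten [8] reduce $\epsilon^{-2}$ to $\epsilon^{-1}$ for positive definite kernels in this class, at the price of a polynomial in $d$ and logarithmic factors. Our upper bound refines the idea of [3] of sampling from a quadtree on a random projection. We use the shifted orders of Chan [6, 7] to make the logarithmic term additive and to remove the aspect ratio.

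Known lower bounds for kernel sums concern core-sets [18] or restricted data structures [9], or are conditional and require high precision [1]. For exact nearest neighbors in the Hamming cube, cell-probe bounds of the form $\Omega(d/\log M)$ are known [4], with an improvement for small space in [17]. We know of no earlier bound for general data structures in which $d$ multiplies the sample size. The closest result in form is that of Clifford, Grønlund and Larsen [10]. They prove a quadratic lower bound for computing an entire matrix–vector product exactly over a large finite field. Our queries return a single approximate number.

Several ingredients have earlier sources. The passage from probes to communication follows [16], and the use of many subproblems to shorten addresses follows [17]. Far-apart clusters appear in [18]. Communication lower bounds for a single inner product at high precision are proved in [11, 13]. Our slab refinement is a real linear analogue of the density-restoring partitions of [12]. Comparing three distributions in place of two is a device from the analysis of the gap-Hamming problem [5].

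## 2 Lower Bound by Hiding a Noise Level

This section turns a sum query data structure into a communication protocol. The lower bound for the protocol is stated here and proved in Section 3.

### 2.1 Starting Point: Testing the Size of a Residual

Let $k,m,b$ be positive integers and let $0<\eta\le1/2$. Put
$$\sigma=\sigma_0=2^{-5b},\qquad \sigma_\pm=\sigma/\sqrt{1\mp\eta}.$$
For $*\in\{-,0,+\}$, define a distribution as follows. The matrix $A\in\mathbb R^{m\times k}$ and the vectors $x\in\mathbb R^k$ and $g\in\mathbb R^m$ have standard Gaussian entries, and $u\sim N(0,\sigma_*^2I_m)$. All of these are independent. Let
$$y=Ax+u+\sigma g.$$
We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation under this distribution.

Alice receives $(x,y)$. Bob receives $A$ and independent private randomness. They also share public coins from a finite set. In each of $T$ rounds, Alice sends one of $B\ge2$ symbols, and Bob replies with a message from a finite set. Finally Alice announces "accept" or "reject". Her goal is to accept exactly when $*=0$. She sends $a=T\log B+1$ bits in total. Let $\Pi$ denote the transcript, including the public coins.

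▶ **Lemma 1.** *There is an absolute constant $0<c_0\le1/100$ with the following property. Let $r$ be an integer, and suppose that*
$$1\le r\le m\le c_0k,\qquad r\log k\le c_0b,\qquad a\le c_0kb,\qquad I(A;\Pi)\le c_0rkb,$$
*where the mutual information is taken under $\mathbb P_0$. Then*
$$\mathbb P_0(\text{accept})\le\tfrac14+e^{\eta^2r}\big(\mathbb P_-(\text{accept})+\mathbb P_+(\text{accept})\big).$$

### 2.2 Placing the Points: Clusters near a Sphere

Let $F\ge0$ be non-increasing, with $F(x)=x^{-\Omega(1)}$ or smaller as $x\to\infty$. Suppose that $F$ is discontinuous at $R>0$. Put $F_1=F(R-)$ and $J=F(R-)-F(R+)>0$.

We assume that $m_0$ exceeds a sufficiently large constant depending on $F$, and that
$$\epsilon\le\frac{J}{2000F_1},\qquad\delta\le\frac1{200},\qquad m:=\lceil\epsilon^{-2}\ln(1/\delta)\rceil\le\frac{c_0m_0}{50}.\tag{1}$$
The last assumption is removed in the proof of Theorem 4. Set
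$$k=\lfloor d/2\rfloor,\quad b=\lfloor w/10\rfloor,\quad\Lambda=2^b,\quad\eta=1000\,\epsilon F_1/J,\quad N=\lfloor n/m\rfloor.$$
By (1), we have $\eta\le 1/2$, $m\le c_0k$ and $mL\le c_0b$. In particular $\Lambda\ge d^{100m}$, while $1/\delta\le e^m$ and $1/\epsilon\le\sqrt m$.

Given a matrix $A$ with rows $a_1,\dots,a_m$ and a pair $(x,y)$, define vectors in $\mathbb R^{k+m+1}$ by
$$P_i=(-a_i,e_i,-\sigma)/\Lambda,\qquad Q=(x,y,1)/\Lambda,$$
where $e_i$ is the $i$-th unit vector of $\mathbb R^m$. Any of these vectors that has norm greater than 1 is replaced by 0. Let
$$p_i=\frac R{\sqrt2}\Big(P_i,\sqrt{1-\|P_i\|^2},0\Big),\qquad q=\frac R{\sqrt2}\Big(Q,0,\sqrt{1-\|Q\|^2}\Big).$$
Write $t=(y-Ax)/\sigma$. If no vector was replaced, then
$$\|p_i-q\|^2=R^2\big(1-\sigma(t_i-1)/\Lambda^2\big).\tag{2}$$
Thus $p_i$ lies inside the sphere of radius $R$ around $q$ exactly when $t_i>1$.

The set $P$ has $N$ clusters, built in this way from independent Gaussian matrices $A^1,\dots,A^N$. Choose an integer $D=n^{O(1)}$ with $nF(D)\le\epsilon J$. The points of cluster $j$, and a query aimed at that cluster, get one more coordinate equal to $jD$. The remaining $n-Nm$ points are placed at the origin. All points outside the queried cluster then contribute at most $\epsilon J$ in total.

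The construction uses $k+m+4\le d$ coordinates. We pad with zeros and round every coordinate to a multiple of $2^{-w}$.

For $|t-1|\le\Lambda$, let
$$\Phi(t)=F\Big(R\sqrt{1-\sigma(t-1)/\Lambda^2}\Big),$$
and extend $\Phi$ by constants on both sides. The function $\Phi$ is non-decreasing and jumps by $J$ at $t=1$. Since $b$ is large, its total increase is at most $1.01J$, and $\Phi\le2F_1$.

Under $\mathbb P_*$, the $t_i$ are independent $N(0,v_*^2)$ variables, where $v_*^2=1+\sigma_*^2/\sigma^2$. Define $\mu(v)=\mathbb E\,\Phi(vZ)$ for a standard Gaussian $Z$.

### 2.3 Protocol from a Sum Query Data Structure

Suppose that we have a data structure with $M$ cells. We may assume that every query makes exactly $T$ probes. Arrange the cells, with padding, in an array with $N$ columns and $B=\max\{2,\lceil M/N\rceil\}$ rows indexed by $\mathbb Z_B$. Since $N\ge n/(2m)$ and $2m\le d$, we have $\log B\le L$.

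Alice names only a row, and Bob answers with one cell from each column. Random shifts of the columns ensure that the extra cells say little about the queried cluster.

**Algorithm 1** TestNoise($j$)

> **Input:** Alice has $(x,y)$ and Bob has $A$. The coins of the data structure are public.
>
> 1. Bob sets $A^j=A$, privately samples the other matrices, and builds the data structure for $P$.
> 2. Alice runs the query algorithm on the point $q$ aimed at cluster $j$.
> 3. For each probe, the players take a fresh public uniform vector $s\in\mathbb Z_B^N$. To read the cell in row $i$ and column $\lambda^*$, Alice sends $\beta=i-s(\lambda^*)$. Bob returns the contents of the cells $(\beta+s(\lambda),\lambda)$ for all columns $\lambda$.
> 4. Let $\bar S$ be the answer to the query. Alice accepts if $|\bar S/m-\mu(v_0)|\le6\epsilon F_1$.

The data structure has finitely many possible inputs, so the public coins can be taken from a finite set.

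### 2.4 Protocol Analysis

We first bound the error of the protocol, and then the information that it reveals.

▶ **Lemma 2.** *For every $j$, we have $\mathbb P_0(\text{accept})\ge1-4\delta$ and $\mathbb P_\pm(\text{accept})\le4\delta$.*

**Proof.** We first separate the three means. All $v_*$ lie in $[\sqrt{5/3},\sqrt3]$, and $|v_\pm^2-v_0^2|\ge2\eta/3$. Hence $|v_\pm-v_0|\ge\eta/5$. If $\varphi$ is the standard Gaussian density, then
$$\mu'(v)=\frac1v\int\frac tv\,\varphi\Big(\frac tv\Big)\,d\Phi(t).$$
We have $z\varphi(z)\ge0.19$ on $[0.57,0.78]$, and $|z\varphi(z)|\le0.25$ everywhere. The measure $d\Phi$ has mass $J$ at 1 and mass at most $0.01J$ elsewhere. So $\mu'\ge J/10$ on $[\sqrt{5/3},\sqrt3]$, and
$$|\mu(v_\pm)-\mu(v_0)|\ge J\eta/50=20\epsilon F_1.\tag{3}$$

Now fix $*$. By Markov's inequality for the squared norms, the following holds except with probability $O(d^2/\Lambda^2)\le\delta$: no vector of cluster $j$ or of the query is replaced by 0, and all $|t_i|\le\Lambda-2$. Rounding changes each squared distance in (2) by $O((R+1)\sqrt d\,2^{-w})$, which is at most $R^22^{-8b}=R^2\sigma/\Lambda^3$. By monotonicity,
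$$\Phi(t_i-1/\Lambda)\le f(p_i,q)\le\Phi(t_i+1/\Lambda).$$

The density of $t_i$ is at most $0.4$, so both bounds have expectation within $J/\Lambda\le\epsilon J$ of $\mu(v_*)$. By Hoeffding's inequality, the average of the upper bounds exceeds its expectation by more than $\epsilon J$ with probability at most $\exp(-2m\epsilon^2/1.01^2)\le\delta$. The symmetric statement holds for the lower bounds.

Adding the points outside the cluster, we get $|S/m-\mu(v_*)|\le3\epsilon J$ with probability at least $1-3\delta$. In that case $S/m\le3F_1$. The data structure fails with probability at most $\delta$. Therefore $|\bar S/m-\mu(v_*)|\le6\epsilon F_1$ with probability at least $1-4\delta$. The lemma follows from (3). ◀

▶ **Lemma 3.** *For some $j$, the transcript of TestNoise($j$) satisfies $I(A;\Pi)\le3Tw+1$ under $\mathbb P_0$.*

**Proof.** The cells that the query algorithm wants to read do not depend on the shifts. We may therefore generate the shifts as follows. For each round, draw uniform $z\in\mathbb Z_B^N$ and $\beta\in\mathbb Z_B$, independently of everything else. If the wanted cell is $(i,\lambda^*)$, put $s(\lambda^*)=i-\beta$, and put $s(\lambda)=z(\lambda)-\beta$ for $\lambda\ne\lambda^*$. Then $s$ is uniform and Alice's message is $\beta$. In each column $\lambda\ne\lambda^*$, Bob returns the cell $(z(\lambda),\lambda)$.

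Let $Y$ consist of the coins of the data structure, all pairs $(z,\beta)$, and the contents of all $TN$ cells $(z(\lambda),\lambda)$. Let $X$ consist of the addresses and contents of the wanted cells, together with Alice's decision. The transcript is a function of $(X,Y)$, and $X$ has at most $2Tw+1$ bits. Hence
$$I(A^j;\Pi)\le I(A^j;Y)+2Tw+1.$$

The joint law of $(A^1,\dots,A^N,Y)$ does not depend on $j$. The matrices are independent of each other, and of the coins and the pairs $(z,\beta)$. Thus
$$\sum_jI(A^j;Y)\le I(A^1,\dots,A^N;Y)\le TNw,$$
and some term is at most $Tw$. ◀

We can now prove the lower bound.

▶ **Theorem 4.** *Let $F\ge0$ be non-increasing, finite on $(0,\infty)$, discontinuous at some $R>0$, and $O(x^{-\zeta})$ as $x\to\infty$ for some $\zeta>0$. There are constants $c,C>0$, depending only on $F$, such that the following holds. If $\epsilon,\delta\le c$ and $m_0\ge C$, then every cell-probe data structure for sum queries satisfies*
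$$T\ge c\,d\cdot\min\{\epsilon^{-2}\log(1/\delta),\ m_0\}.$$
*This holds even if all coordinates have absolute value at most $n^C$.*

**Proof.** Take $c$ small enough that the first two conditions in (1) hold. If $\epsilon^{-2}\ln(1/\delta)>c_0m_0/100$, increase $\epsilon$ and $\delta$ until equality holds. For large $C$, this can be done without violating those two conditions. So we may assume all of (1), and it suffices to prove $T=\Omega(dm)$.

Let $r=\lfloor\ln(1/\delta)/(2\eta^2)\rfloor$. Then $1\le r\le m$, $r=\Omega(m)$, and $r\log k\le mL\le c_0b$.

Suppose that $T\le c_0rd/200$. Since $kb\ge dw/33$, we have $a\le TL+1\le c_0kb$ and $3Tw+1\le c_0rkb$. Lemma 1 therefore applies to the protocol given by Lemma 3. Together with Lemma 2, it yields
$$1-4\delta\le\tfrac14+\delta^{-1/2}\cdot8\delta.$$
This is false for $\delta\le1/200$. ◀

Taking $F$ to be the indicator of $[0,1]$ gives a bound for approximate range counting in the sense of [2].

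▶ **Corollary 5.** *For small enough $\epsilon,\delta$ and large enough $m_0$, counting the points in a query unit ball within a factor $1\pm\epsilon$ takes $\Omega(d\cdot\min\{\epsilon^{-2}\log(1/\delta),m_0\})$ probes. Counting them exactly takes $\Omega(d\,m_0)$ probes.*

▶ **Remark 6.** The bound also holds for a continuous admissible function, if coordinates may be as large as $2^wn^C$. Let $F(x)=x^{-2}$ on $(0,1]$, let $F(x)=4^{-j}$ on $[2^j+1,2^{j+1}]$ for each $j\ge0$, and interpolate linearly in between. Use $R=2^{8b}$, $F_1=F(R)$, $J=3F_1/4$ and $D=Rn^{O(1)}$. Then $d\Phi$ has total mass $J$ and is supported on $[1-3/\Lambda,1]$. Hence (3) still holds, and the rest of the proof is unchanged.

## 3 Communication Lower Bound using Slabs and Smoothness

In this section we prove Lemma 1. All estimates assume that $c_0$ is small enough. The hypotheses give $k\ge1/c_0$ and $k\le2^{c_0b}$. Put $\gamma=2^{-kb}$.

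▶ **Definition 7.** Let $V$ be a subspace of $\mathbb R^m$. A *$V$-slab* with direction $\theta$ is a set
$$\{A:\|A^{\top}\theta-\xi\|\le2^{-2b}\},$$
where $\xi\in\mathbb R^k$ and $\theta\in\mathbb R^m$ has distance exactly 1 from $V$.

For the analysis, we let Bob make additional announcements, which have no effect on the original messages. Fix the public coins, and let $\omega$ denote Bob's input together with his private randomness. Every history of messages and announcements determines the set $\Omega$ of those $\omega$ that are consistent with it. We write $\mathbb P(\Omega)$ for the *prior* probability of this set. The history also determines a subspace $V$, which is initially $\{0\}$.

Before each of Alice's $T+1$ messages, Bob performs the following *refinement*.

1. Set $\Omega'=\Omega$. While some $V$-slab $\mathcal H$ satisfies $\mathbb P(\omega\in\Omega',A\in\mathcal H)>\gamma\,\mathbb P(\Omega)$, append $\mathcal H$ to a list and remove from $\Omega'$ all $\omega$ with $A\in\mathcal H$. The list is chosen as a function of the history, and it has at most $1/\gamma$ members.
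2. If $A$ lies in a listed slab, announce the first such slab and add its direction to $V$. Return to Step 1 with the new history and an empty list.
3. Otherwise announce "none" and stop.

Each return to Step 1 increases $\dim V$, so a refinement has at most $m+1$ iterations. After "none", the consistent set is $\Omega'$, and
$$\mathbb P(\omega\in\Omega',A\in\mathcal H)\le\gamma\,\mathbb P(\Omega)\quad\text{for every $V$-slab }\mathcal H.\tag{4}$$

▶ **Lemma 8.** *Under $\mathbb P_0$, the final subspace has dimension at least $r$ with probability at most $4c_0$.*

**Proof.** Consider $r$ fixed slabs with directions $\theta_1,\dots,\theta_r$, each at distance 1 from the span of its predecessors. Given $A^\top\theta_1,\dots,A^\top\theta_{i-1}$, the vector $A^\top\theta_i$ is a translated standard Gaussian in $\mathbb R^k$. It lies in a given ball of radius $2^{-2b}$ with probability at most $(2\cdot2^{-2b}/\sqrt{2\pi})^k\le\gamma^2$. So the intersection of the slabs has Gaussian measure at most $\gamma^{2r}$.

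The announcements up to the $r$-th slab consist of $r$ list indices and at most $a$ occurrences of "none". There are at most $2^{a+r}\gamma^{-r}$ such sequences, and each valid one, together with $\Pi$, determines the $r$ slabs. Thus, if the dimension reaches $r$, then $A$ lies in a set $\mathcal G(\Pi)$ of Gaussian measure at most $2^{a+r}\gamma^r\le2^{-rkb/2}$.

Apply the data processing inequality to the event $A\in\mathcal G(\Pi)$, comparing the joint law of $(A,\Pi)$ with the product of its marginals. This gives
$$\mathbb P_0(A\in\mathcal G(\Pi))\le\frac{I(A;\Pi)+1}{rkb/2}\le4c_0.$$
◀

The next two lemmas bound the oscillation of a function by an integral against a measure of small mass. The measure does not depend on the function, which will allow us to add these bounds over many transcripts.

▶ **Lemma 9.** *For every subspace $V$ and every $\rho>0$, there is a measure $\kappa_{V,\rho}$ of mass at most $1/k$ on $\{v\in V^\perp:\|v\|\le\rho\}$ with the following property. For every polynomial $p$ of degree at most $k$ on $V^\perp$,*
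$$|p(v)-p(0)|\le\int|p|\,d\kappa_{V,\rho}\qquad\text{whenever }\|v\|\le\rho/k^7.$$

**Proof.** Consider one variable first, and let $\tau$ be uniform on $[-1,1]$. The Legendre polynomials satisfy $|L_j|\le1$ and $|L_j'|\le j^2$ on this interval. Expanding $p$ in them gives
$$p(s)-p(0)=\mathbb E\Big[p(\tau)\sum_{j=1}^k(2j+1)\big(L_j(s)-L_j(0)\big)L_j(\tau)\Big].$$
The sum has absolute value at most $3k^4|s|$, which is at most $3/k^2$ when $|s|\le k^{-6}$.

Rescale the interval to $[-\rho/k,\rho/k]$. Let $U$ be the uniform probability measure on it, and let $\mathbf 1_0$ be the unit mass at 0. On polynomials of degree at most $k$, evaluation at a point of $[-\rho/k^7,\rho/k^7]$ equals integration against $\mathbf 1_0$ plus a signed measure dominated in absolute value by $3k^{-2}U$.

Apply this to each of the $m'\le m$ coordinates of an orthonormal basis of $V^\perp$. The inequality follows with
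$$\kappa_{V,\rho}=(\mathbf 1_0+3k^{-2}U)^{\otimes m'}-\mathbf 1_0^{\otimes m'}.$$
This measure has mass at most $(1+3/k^2)^m-1\le1/k$. Its support has radius at most $\rho\sqrt m/k\le\rho$. ◀

▶ **Lemma 10.** *Let $V$ be a subspace, let $\mathcal B\subseteq\mathbb R^k\times[-k,k]^m$ be measurable, and put*
$$h_A(u)=\mathbb P_{x,g}\big((x,Ax+u+\sigma g)\in\mathcal B\big).$$
*There is a function $\mathrm{err}(A)\ge0$, determined by $V$ and $\mathcal B$, with the following properties.*

1. *For all $A$ and $u$, all $0<\rho\le2^{-4b}$, and all $v\in V^\perp$ with $\|v\|\le\rho/k^7$,*
$$|h_A(u+v)-h_A(u)|\le\int h_A(u+v')\,d\kappa_{V,\rho}(v')+\mathrm{err}(A).$$
2. *If a measure $\nu$ has total mass at most 1 and gives every $V$-slab mass at most $\gamma$, then $\int\mathrm{err}\,d\nu\le2^{-kb/3}$.*

**Proof.** Let
$$\chi(x,\theta)=(2k)^{-m}\int_{\{y:(x,y)\in\mathcal B\}}e^{-i\theta\cdot y}\,dy,\qquad\Psi_\theta(A)=\mathbb E_x\big[\chi(x,\theta)e^{i\theta^\top Ax}\big].$$
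Both have modulus at most 1. Fourier inversion in $y$ gives
$$h_A(u)=\Gamma\,\mathbb E_\theta\big[\Psi_\theta(A)e^{i\theta\cdot u}\big],\tag{5}$$
where $\theta\sim N(0,\sigma^{-2}I_m)$ and $\Gamma=(2k/(\sigma\sqrt{2\pi}))^m\le2^{6mb}$. Call $\theta$ *high* if its distance from $V$ exceeds $2^{3b}$. Define
$$\mathrm{err}(A)=3\Gamma\Big(\gamma+\mathbb E_\theta\big[|\Psi_\theta(A)|\,;\ \theta\text{ is high}\big]\Big).$$

Let $v\in V^\perp$ with $\|v\|\le2^{-4b}$. If $\theta$ is not high, then $|\theta\cdot v|\le2^{-b}$. So $e^{i\theta\cdot v}$ is within $\gamma$ of its Taylor polynomial of degree $k-1$. Substitute this polynomial into formula (5) for $h_A(u+v)$, drop the high $\theta$, and take real parts. We obtain a polynomial $p$ of degree less than $k$ such that $|h_A(u+v)-p(v)|\le\mathrm{err}(A)/3$ for all such $v$. Since $h_A\ge0$, we also have $|p(v)|\le h_A(u+v)+\mathrm{err}(A)/3$. Part 1 now follows from Lemma 9.

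For Part 2, fix a high $\theta$. Choose $\psi(A)$ of modulus 1 with $\psi\Psi_\theta=|\Psi_\theta|$. By the Cauchy–Schwarz inequality in $x$,
$$\Big(\int|\Psi_\theta|\,d\nu\Big)^2\le\mathbb E_x\Big|\int\psi(A)e^{i\theta^\top Ax}d\nu(A)\Big|^2\le\iint e^{-\|(A-A')^\top\theta\|^2/2}\,d\nu(A)\,d\nu(A').$$
For fixed $A$, the matrices $A'$ with $\|(A-A')^\top\theta\|\le2^b$ lie in one $V$-slab, with direction $\theta/\mathrm{dist}(\theta,V)$. The double integral is thus at most $\gamma+\exp(-2^{2b-1})\le2\gamma$. Consequently
$$\int\mathrm{err}\,d\nu\le3\Gamma(\gamma+\sqrt{2\gamma})\le9\cdot2^{6mb-kb/2}\le2^{-kb/3}.$$
◀

Now fix $\omega$ as well as the public coins. Bob's behavior is then determined by Alice's messages. Her message sequences $\alpha$ form a tree with at most $2^{a+1}$ nodes.

Let $\mathcal B_\alpha$ be the set of inputs $(x,y)$ with $\|y\|_\infty\le k$ that lead to the node $\alpha$. Let $h_\alpha$ be the function $h_A$ for this set. The function of an internal node is the sum of the functions of its children, and the function of the root is at most 1.

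For a node $\alpha$ other than the root, let $V_\alpha$ be the subspace at the moment when Alice sends the last message of $\alpha$. All children of a node $\alpha$ have the same subspace, which we denote by $V_\alpha^+$. Let $\mathrm{err}_\alpha$ be the value $\mathrm{err}(A)$ for $V_\alpha$ and $\mathcal B_\alpha$. Finally, put $\rho_j=2^{-4b}k^{-7j}$ and
$$\mathrm{osc}_\alpha(u)=\sup\big\{|h_\alpha(u+v)-h_\alpha(u)|:\ v\in V_\alpha^\perp,\ \|v\|\le\rho_{1+\dim V_\alpha}\big\}.$$

The following lemma is the central step. It says that the probability of reaching a leaf $\alpha$ hardly changes when the noise moves orthogonally to $V_\alpha$.

▶ **Lemma 11.** *For every $u$ and every value of the public coins,*
$$\mathbb E_\omega\sum_{\alpha\text{ a leaf}}\mathrm{osc}_\alpha(u)\le6c_0.$$

**Proof.** Let $\mathcal E$ be the sum of $\mathrm{err}_\alpha$ over all nodes other than the root. We first bound its expectation.

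Fix $\alpha$, and group the values of $\omega$ by the history preceding the last message of $\alpha$. Each group is a set $\Omega'$ as in (4), and $\mathcal B_\alpha$ and $V_\alpha$ are constant on it. Let $\Omega$ be the consistent set just before the last "none". Apply Part 2 of Lemma 10 to $\nu=\mathbb P(\omega\in\Omega',A\in\cdot)/\mathbb P(\Omega)$, ignoring groups of probability zero. The group contributes at most $2^{-kb/3}\,\mathbb P(\Omega)$ to $\mathbb E_\omega\mathrm{err}_\alpha$.

Each $\omega$ belongs to at most $m+1$ of the sets $\Omega$, one for each iteration of this refinement. Summing over the groups and over $\alpha$ gives
$$\mathbb E_\omega\,\mathcal E\le2^{a+1}(m+1)2^{-kb/3}\le c_0.\tag{6}$$

Now fix $\omega$. *Mark* the root, the leaves, and every other node $\alpha$ with $V_\alpha^+\ne V_\alpha$. The *generation* of a marked node is the number of its marked proper ancestors. It is at most $m+1$.

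Let $\beta$ be a marked internal node, and put $V=V_\beta^+$ and $j=\dim V$. The nearest marked descendants $\alpha$ of $\beta$ all have $V_\alpha=V$, and their functions add up to $h_\beta$. Summing Part 1 of Lemma 10 over them, with $\rho=\rho_j$, gives
$$\sum_\alpha\mathrm{osc}_\alpha(u)\le\int h_\beta(u+v)\,d\kappa_{V,\rho_j}(v)+\sum_\alpha\mathrm{err}_\alpha.$$
If $\beta$ is the root, the integral is at most $1/k$. Otherwise $V^\perp\subseteq V_\beta^\perp$ and $j\ge1+\dim V_\beta$. The support of the measure then lies in the ball that defines $\mathrm{osc}_\beta$, so the integral is at most $(h_\beta(u)+\mathrm{osc}_\beta(u))/k$.

For $i\ge1$, let $O_i$ and $\mathcal E_i$ be the sums of $\mathrm{osc}_\alpha(u)$ and of $\mathrm{err}_\alpha$ over generation $i$. Put $O_0=0$. No node is an ancestor of another node of the same generation, so the values $h_\beta(u)$ in one generation add up to at most 1. Therefore
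$$O_{i+1}\le(1+O_i)/k+\mathcal E_{i+1}\qquad(0\le i\le m).$$
Adding these inequalities gives $\sum_iO_i\le2(m+1)/k+2\mathcal E\le4c_0+2\mathcal E$. All leaves are marked, so (6) completes the proof. ◀

**Proof of Lemma 1.** Fix the public coins, $\omega$, and a leaf $\alpha$ with $j=\dim V_\alpha<r$. Write $u=u'+u''$, where $u'\in V_\alpha$ and $u''\in V_\alpha^\perp$. These two components are independent under each $\mathbb P_*$. Define
$$\ell(u')=\inf\{h_\alpha(u'+v):v\in V_\alpha^\perp,\ \|v\|\le k\sigma\}.$$

The hypothesis $r\log k\le c_0b$ gives $\rho_{j+1}\ge\rho_r\ge2k\sigma$. Hence $h_\alpha(u)\le\ell(u')+\mathrm{osc}_\alpha(u)$ whenever $\|u\|\le k\sigma$. Moreover, $\mathbb P_*(\|u\|>k\sigma)\le2m/k^2\le c_0$. By independence, this implies $\mathbb E_\pm h_\alpha(u)\ge\frac12\mathbb E_\pm\ell(u')$.

Let $\varphi_*$ be the density of $u'$ on $V_\alpha$ under $\mathbb P_*$. By the choice of $\sigma_\pm$,
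$$\varphi_0=(1-\eta^2)^{-j/4}\sqrt{\varphi_-\varphi_+}\le\tfrac12e^{\eta^2r}(\varphi_-+\varphi_+).$$
Combining these facts, we obtain
$$\mathbb E_0\big[h_\alpha(u);\ \|u\|\le k\sigma\big]\le e^{\eta^2r}\big(\mathbb E_-h_\alpha(u)+\mathbb E_+h_\alpha(u)\big)+\mathbb E_0\,\mathrm{osc}_\alpha(u).$$

Sum this over the accepting leaves with $\dim V_\alpha<r$. Then average over $\omega$ and the public coins, which are independent of $(x,g,u)$. By Lemma 11, the right side becomes at most
$$e^{\eta^2r}\big(\mathbb P_-(\text{accept})+\mathbb P_+(\text{accept})\big)+6c_0.$$
The left side becomes the probability under $\mathbb P_0$ that Alice accepts and none of the following events occurs.

- $\|y\|_\infty>k$. This has probability at most $m(k+1)/k^2\le2c_0$.
- $\|u\|>k\sigma$. This has probability at most $c_0$.
- The final dimension is at least $r$. This has probability at most $4c_0$, by Lemma 8.

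The total loss is at most $13c_0\le1/4$. ◀

## 4 A Matching Query Algorithm using Shifted Orders

In this section $F$ is any admissible function, and hidden constants depend on $\Delta$. Running times refer to a word RAM in which evaluating $F$ at a distance, arithmetic on the resulting values, and random draws take constant time. These operations are free in the cell-probe model.

Put $s=\log\Delta$, so that $F(x)\le\Delta(y/x)^sF(y)$ for $0<x\le y$. We project to the constant dimension $d_0=\lfloor s\rfloor+1$.

Let $G$ be a standard Gaussian $d_0\times d$ matrix. Round it to a matrix $\bar G$ with $O(\log(nd))$ fractional bits, so that the operator norm of $G-\bar G$ is at most $1/(200n)$. If some entry of $G$ exceeds $100d_0d$ in absolute value, we count the trial as failed. This has probability at most $0.01$. After a translation, the images under $\bar G$ of all possible points lie in $[0,U)^{d_0}$, where $U=2^{O(w)}$ is a power of two.

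Let $K=2d_0+1$. For $0\le i<K$, shift all images by $(iU/K)(1,\dots,1)$. Let $\tau_i(p)$ be the side length of the smallest dyadic cube that contains the shifted images of $p$ and $q$, or 0 if these coincide. We use a form of Chan's shifting lemma.

▶ **Lemma 12** (after Chan [6]). *We have $\|\bar G(p-q)\|\le\sqrt{d_0}\,\tau_i(p)$ for all $i$, and $\tau_i(p)\le2K\|\bar G(p-q)\|$ for some $i$.*

**Proof.** The first claim is clear. For the second, assume that $z=\|\bar G(p-q)\|>0$, and let $\lambda$ be the power of two in $(Kz,2Kz]$. If $\lambda\ge2U$, every $i$ works. Otherwise, since $K$ is odd, the numbers $iU/K$ are distinct multiples of $\lambda/K$ modulo $\lambda$. As $\lambda/K>z$, the grid of side $\lambda$ separates the two images in a given coordinate for at most one $i$. Since $K>d_0$, some $i$ separates them in no coordinate. ◀

For each $i$, we store $P$ sorted by the Z-order (the depth-first quadtree order) of the shifted images. We also store the image and the $K$ ranks of each point. Comparing two points in this order and computing $\tau_i(p)$ take constant time with standard bit operations [7].

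**Algorithm 2** EstimateSum($q,\epsilon$)

> 1. Compute $\bar Gq$ and locate it in each of the $K$ orders by binary search.
> 2. For each order $i$ and each side of $q$, let $p_1,p_2,\dots$ be the points on that side, moving away from $q$. Give every point of the block $\{p_l:2^j\le l<2^{j+1}\}$ the weight $F(\tau_i(p_{2^j}))$. If some weight is infinite, output $\infty$.
> 3. Let $W(p)$ be the sum of the $K$ weights of $p$, and let $W=\sum_pW(p)$.
> 4. Draw $O(\epsilon^{-2})$ independent points with probabilities $W(p)/W$. Output the average of $f(p,q)\,W/W(p)$ over these points.

▶ **Theorem 13.** *For every admissible $F$ and all $\epsilon,\delta\in(0,1/2)$, sum queries can be answered with failure probability at most $\delta$ in time $O((d\epsilon^{-2}+\log n)\log(1/\delta))$. The data structure uses $O(nd+(n+d)\log(1/\delta))$ words and is built in time $O(n(d+\log n)\log(1/\delta))$.*

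**Proof.** There are $O(\log n)$ blocks, and only their total weights need to be computed. An alias table over the blocks takes $O(\log n)$ time to build and yields each sample in constant time. The stored ranks give $W(p)$ in constant time. So Algorithm 2 takes time $O(d\epsilon^{-2}+\log n)$.

Write $f(p)=f(p,q)$ and $\bar f(p)=F(\|\bar G(p-q)\|)$. For $p\ne q$, the ratio $X_p=\|G(p-q)\|/\|p-q\|$ has the chi distribution with $d_0>s$ degrees of freedom. Hence $\mathbb E[X_p^s+X_p^{-s}]=O(1)$ and $\mathbb P(X_p\le z)\le z$. Put $X_p=1$ if $p=q$.

With probability at least $0.99$, all $X_p\ge1/(100n)$, and we assume this. Rounding $G$ then changes each projected distance by a factor of at most 2. In particular, a weight is infinite exactly when $S=\infty$.

Suppose that $S<\infty$. Both $\bar f(p)/f(p)$ and its reciprocal are $O(X_p^s+X_p^{-s})$. Apply Markov's inequality to $\sum_pf(p)(X_p^s+X_p^{-s})$. Except with probability $0.01$, we get
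$$\sum_p\bar f(p)=O(S),\qquad\sum_pf(p)^2/\bar f(p)=O(S).\tag{7}$$

Dyadic cubes are intervals of the Z-order, so $\tau_i(p_l)$ is non-decreasing in $l$. The weight of $p_l$ therefore lies between $F(\tau_i(p_l))$ and $F(\tau_i(p_{\lceil l/2\rceil}))$. By Lemma 12 and Property 3, we have $W(p)=\Omega(\bar f(p))$ and
$$W\le2\sum_i\sum_pF(\tau_i(p))=O\Big(\sum_p\bar f(p)\Big).$$

Each sampled value has mean $S$. By (7), its second moment is $W\sum_pf(p)^2/W(p)=O(S^2)$. Chebyshev's inequality shows that one trial succeeds with probability at least $0.8$, counting all the failure events above. We return the median of $O(\log(1/\delta))$ independent trials. Each trial has its own matrix and orders, and all of them share one copy of $P$. ◀

Combining Theorems 4 and 13 gives tight bounds.

▶ **Corollary 14.** *Let $F$ be admissible and satisfy the hypotheses of Theorem 4, as $F_{\rm step}$ does. Let $\epsilon\le c$, let $n$ be large, and let $M$ be at least the space used in Theorem 13. The optimal number of probes for a sum query is*

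1. *$\Theta(d\,\epsilon^{-2}\log n)$, if $\delta=1/n$, $M=n^{O(1)}$, $\epsilon^{-2}\log n\le\min\{n,d\}$ and $w\ge\epsilon^{-2}\log^2n$;*
2. *$\Theta(d\,\epsilon^{-2})$, if $\delta\le c$ is a constant, $M=n\log^{O(1)}n$, $d\ge\log n$, $w=\Theta(\log n)$ and $\epsilon^{-2}\le\log n/\log\log n$.*

**Proof.** Since $M=\Omega(nd)$, we have $L=O(\log n)$ in the first case and $L=O(\log\log n)$ in the second. In both cases $m_0=\Omega(\epsilon^{-2}\log(1/\delta))$ and $\log n\le d$, so the two bounds agree. ◀
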